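\documentclass[a4paper]{amsart}

\usepackage[UKenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CE}{\mathfrak{C}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\TLH}{\mathsf{TLH}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\Triv}{\mathsf{Triv}}
\newcommand{\ce}{\mathrm{ce}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dg}[1]{\langle #1\rangle}
\newcommand{\cl}[1]{\overline{#1}}
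\newcommand{\define}[1]{\textbf{#1}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\AH}{AH}
\DeclareMathOperator{\Th}{Th}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}

\title{Automorphisms of the Tolerant Learning Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In tolerant learning, a learner reads an enumeration of an unknown computably enumerable (c.e.) set and must converge to a hypothesis that is correct up to a prescribed equivalence relation. Cipriani, Ritter, and San Mauro ordered such relations by learning power and called the resulting degree structure the tolerant learning hierarchy. We show that the automorphism problem for this structure is independent of ZFC.

Certain relabellings of the c.e.\ sets, which we call almost homeomorphisms, induce automorphisms of the hierarchy. We prove that there are no others if and only if every automorphism of the Boolean algebra $\Pow(\omega^2)/(\Fin\times\emptyset)$ is trivial. Hence the hierarchy has $2^{\aleph_0}$ automorphisms under the Open Colouring Axiom and $2^{2^{\aleph_0}}$ under the Continuum Hypothesis. The finite sets cause this independence: for infinite targets, we identify the automorphism group in ZFC. We also show that exactly three degrees are definable. Finally, the first-order theory of the hierarchy is undecidable, and it is computably isomorphic to true second-order arithmetic under either $V=L$ or projective determinacy.
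\end{abstract}
\maketitle

\section{Introduction}

In Gold's model of language learning \cite{Gold}, a learner is shown the elements of an unknown c.e.\ set one at a time and has to settle on an index for it. Cipriani, Ritter, and San Mauro \cite{CRS} allow the final index to be correct only up to an equivalence relation, called a tolerance relation. They write $E\leq_{\mathrm{Learn}}F$ when each family that can be learnt up to $E$ can be learnt up to $F$. The degrees of this preorder form the \define{tolerant learning hierarchy} $\TLH$. They prove that it is a bounded lower semilattice without atoms or coatoms and that some joins fail to exist, and they locate several benchmark relations in it.

Their work proposes a degree theory for criteria of correctness. The central questions about a degree structure are global. What are its automorphisms? Which degrees are definable? How complicated is its theory? The theory of the Turing degrees is computably isomorphic to true second-order arithmetic \cite{Simpson}, as is that of the equivalence relations on $\omega$ under computable reducibility \cite{ABSM}. Slaman and Woodin \cite{SW} proved that the Turing degrees have a finite automorphism base and at most countably many automorphisms, and a recent preprint \cite{Rigid} announces that they are rigid. We take up the three questions for $\TLH$, which turns out to behave very differently.

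For $\TLH$, the automorphism problem asks whether the comparison of learning power remembers the objects being learnt. Any permutation of the nonempty c.e.\ sets that preserves exact learnability in both directions acts on the hierarchy, and so do some slightly more general maps. Call a family \emph{sparse} if it remains exactly learnable whenever one further set is added to it. An \emph{almost homeomorphism} is a bijection between the complements of two sparse families that preserves exact learnability and sparseness in both directions. We call the automorphisms induced by these maps \emph{spatial}. The problem is whether there are any others.

Our arguments are topological. Topological readings of Angluin's tell-tale condition \cite{Angluin} are due to de Brecht and Yamamoto \cite{dBY} and to Baltag, Gierasimczuk, and Smets \cite{BGS}. The topology we use is the Skula refinement \cite{Skula} of the positive information topology. The difficulty is that individual targets cannot be recovered from $\TLH$, since an automorphism may separate two sequences that converge to the same target. We instead define the lattice of closed families modulo sparse ones, and then prove that such separation occurs only at a sparse family of targets.

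The nearest precedents for our main theorem lie in set theory. Rudin \cite{Rudin} showed that the Continuum Hypothesis (CH) gives nontrivial automorphisms of $\Pow(\omega)/\Fin$, and Shelah \cite{ShelahPF} showed that consistently there are none. Through the work of Veli\v{c}kovi\'c \cite{Vel}, Farah \cite{FarahAQ,FarahBiba}, and De Bondt, Farah, and Vignati \cite{DFV}, Todor\v{c}evi\'c's Open Colouring Axiom (OCA) is now known to exclude nontrivial automorphisms for every countably generated ideal. Farah and McKenney \cite{FM} obtained a conclusion of the same shape as ours for \v{C}ech--Stone remainders of locally compact zero-dimensional Polish spaces. We use the theorems of Rudin and Farah as black boxes. Our contribution is an exact reduction, in ZFC, of the automorphism problem for $\TLH$ to that for a single quotient algebra.

Our results are the following.

\begin{enumerate}
\item Every automorphism of $\TLH$ is spatial if and only if every automorphism of $\Pow(\omega^2)/(\Fin\times\emptyset)$ is trivial. In that case, every isomorphism between the hierarchies over any two families of targets is spatial as well (Theorem~\ref{thm:main}). Thus OCA identifies $\Aut(\TLH)$ with an explicit group of size $2^{\aleph_0}$, whereas under CH it has size $2^{2^{\aleph_0}}$.
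\item For the hierarchy over infinite c.e.\ sets, every automorphism is spatial, provably in ZFC. The automorphism group is the group of almost homeomorphisms of $\mathbb Q$, and it is a split quotient of $\Aut(\TLH)$ (Theorem~\ref{thm:crowded} and Proposition~\ref{prop:split}).
\item Apart from the bottom and the top, exactly one degree is definable. It is the degree of the benchmark relation $E^{\ce}_{\max}$ (Theorem~\ref{thm:definable}). No countable set of degrees is an automorphism base.
\item The second-order arithmetic of the Cohen extension is many-one reducible to $\Th(\TLH)$. Under $V=L$, and also under projective determinacy, $\Th(\TLH)$ is computably isomorphic to true second-order arithmetic (Theorem~\ref{thm:theory}). We have not determined its exact degree in ZFC.
\end{enumerate}

Section~\ref{sec:prelim} translates learn-reducibility into topology and states the results we quote. Section~\ref{sec:closed} contains the definability lemmas, and Section~\ref{sec:aut} proves (1) and (2). Sections~\ref{sec:definable} and~\ref{sec:theory} prove (3) and (4).

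\section{Preliminaries}\label{sec:prelim}

For a partial function $f$, we write $f[A]$ for $f[A\cap\dom f]$. By a \define{space} we mean a countable metrisable space, equipped with some compatible metric. Such a space has a base of clopen sets, so every open cover is refined by a partition into clopen sets.

For a subset $A$ of a space $X$, let $A'$ be its set of accumulation points in $X$, and let $\cl A=A\cup A'$. We call $A$ \define{sparse} if $A'=\emptyset$. Sparse sets are closed, and a locally finite union of sparse sets is sparse. If $D$ is sparse, then some clopen partition of $X$ has at most one point of $D$ in each piece. We write
\[
A\subseteq_x B\iff x\notin(A\setminus B)',
\qquad
A\subseteq^* B\iff A\setminus B\text{ is sparse},
\]
with $=_x$ and $=^*$ for the associated equivalences. Thus $A\subseteq^*B$ if and only if $A\subseteq_xB$ for all $x$. In that case $A'\subseteq B'$ and $\cl A\subseteq^*\cl B$.

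\subsection{The learning paradigm}

Let $(W_e)_{e\in\omega}$ be the standard numbering of the c.e.\ sets, and let $\CE$ be the family of nonempty c.e.\ sets. A \define{tolerance relation} is an arbitrary equivalence relation $E$ on the c.e.\ sets. A family $\LL\subseteq\CE$ is \define{$E$-learnable} if there is a function $\mathbf M\colon\omega^{<\omega}\to\omega$ which, along every enumeration of every $x\in\LL$, converges to an index $i$ with $W_i\mathrel{E}x$. As in \cite{CRS}, learners need not be computable. Exact learning is the case in which $E$ is equality.

For $\K\subseteq\CE$, preorder the tolerance relations by putting $E$ below $F$ if every $E$-learnable subfamily of $\K$ is $F$-learnable. Let $\TLH(\K)$ be the poset of degrees. Then $\TLH=\TLH(\CE)$. We write $\TLH^\infty$ for the hierarchy over the infinite c.e.\ sets. We need the following form of the tell-tale theorem.

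\begin{theorem}[{\cite[Proposition 3.5]{CRS}}]\label{thm:CRS}
A family $\LL\subseteq\CE$ fails to be $E$-learnable if and only if there is $x\in\LL$ such that, for every finite $u\subseteq x$, some $y\in\LL$ with $u\subseteq y\subsetneq x$ is not $E$-equivalent to $x$.
\end{theorem}

Give $\CE$ the topology in which the basic neighbourhoods of $x$ are the sets
\[
N(u,x):=\{y\in\CE:u\subseteq y\subseteq x\}\qquad(u\subseteq x\text{ finite}).
\]
These sets are also closed: if $y\notin N(u,x)$, then either $N(\emptyset,y)$ or some $N(\{n\},y)$ misses $N(u,x)$. They form a countable base and separate points, so $\CE$ is metrisable. Finite sets are isolated. An infinite $x$ is a limit both of its finite initial segments and of the sets $x\setminus\{n\}$ with $n\in x$. Hence the isolated points are dense, $\CE'$ is the family of infinite c.e.\ sets, and $\CE'$ has no isolated points. By Sierpi\'nski's theorem \cite{Sier}, $\CE'$ is homeomorphic to $\mathbb Q$.

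\begin{definition}
For equivalence relations $E,F$ on a space $X$, put $E\leq F$ if $[x]_E\subseteq_x[x]_F$ for every $x\in X$. The poset of degrees of this preorder is $\HH(X)$, and $[E]$ denotes the degree of $E$.
\end{definition}

The poset $\HH(X)$ has a bottom $\zero$ and a top $\one$, and $[E]\wedge[F]=[E\cap F]$. Two degrees are \define{disjoint} if their meet is $\zero$. Relations that agree on every piece of a clopen partition have the same degree.

\begin{proposition}\label{prop:translation}
For every $\K\subseteq\CE$, restriction to $\K$ gives an isomorphism $\TLH(\K)\cong\HH(\K)$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:CRS}, $\LL$ is $E$-learnable if and only if $\LL\subseteq_x[x]_E$ for all $x\in\LL$. So if $\K\cap[x]_E\subseteq_x[x]_F$ for all $x\in\K$, then every $E$-learnable subfamily of $\K$ is $F$-learnable. For the converse, apply the same criterion to the $E$-learnable family $\K\cap[x]_E$. Finally, every equivalence relation on $\K$ extends to a tolerance relation.
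\end{proof}

From now on we identify $\TLH$ with $\HH(\CE)$ and $\TLH^\infty$ with $\HH(\CE')$.

\subsection{Quotient Boolean algebras}

All ideals are on countable sets and contain the finite sets. An isomorphism $\Pow(A)/\mathcal I\to\Pow(B)/\mathcal J$ is \define{trivial} if it is induced by $C\mapsto f[C]$ for some partial injection $f$ from $A$ to $B$. In that case $A\setminus\dom f\in\mathcal I$ and $B\setminus\ran f\in\mathcal J$. Let $\Fin\times\emptyset$ be the ideal on $\omega^2$ generated by the sets $\{m\}\times\omega$, and put $\BB:=\Pow(\omega^2)/(\Fin\times\emptyset)$. We write $\Triv$ for the statement that every automorphism of $\BB$ is trivial.

\begin{theorem}\label{thm:quoted}
\leavevmode
\begin{enumerate}
\item[(a)] \textup{(Rudin \cite{Rudin})} Under CH, the algebra $\Pow(\omega)/\Fin$ has $2^{2^{\aleph_0}}$ automorphisms.
\item[(b)] \textup{(Farah \cite[Theorem 2]{FarahBiba})} OCA implies $\Triv$.
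\end{enumerate}
\end{theorem}

With Martin's Axiom added to OCA, part (b) is already in \cite{FarahAQ}. If ZFC is consistent, then so is ZFC together with OCA \cite{Tod}.

\begin{lemma}\label{lem:triv}
Assume $\Triv$. If $\mathcal I$ and $\mathcal J$ are countably generated, then every isomorphism $\psi\colon\Pow(A)/\mathcal I\to\Pow(B)/\mathcal J$ is trivial.
\end{lemma}

\begin{proof}
On $A\sqcup B\sqcup\omega^2$, consider the ideal generated by $\mathcal I$, $\mathcal J$, and $\Fin\times\emptyset$. It is generated by a partition into infinitely many infinite sets, so it is a copy of $\Fin\times\emptyset$. Its quotient has an automorphism acting as $\psi$, $\psi^{-1}$, and the identity on the three factors. If $g$ induces this automorphism, then $g\cap(A\times B)$ induces $\psi$.
\end{proof}

\section{Sequences and closed degrees}\label{sec:closed}

Fix a space $X$. In this section we define inside $\HH(X)$, without parameters, the lattice of closed sets modulo $=^*$ and the operation $A\mapsto A'$. The defining formulas do not depend on $X$.

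For $A\subseteq X$, let $\dg A$ be the degree of the relation that identifies all points of $A$ and makes no other identifications. In learning terms, $\dg A$ is the least degree at which $A$ is learnable. We have $\dg A\wedge\dg B=\dg{A\cap B}$, and restriction to $A$ identifies the interval $[\zero,\dg A]$ with $\HH(A)$.

A degree is \define{closed} if it equals $\dg A$ for a closed set $A$. For such $A$, the class of every point $x$ is $=_xA$. Hence, for closed $A$ and $B$,
\[
[E]\leq\dg A\iff(\forall x)\,[x]_E\subseteq_xA,
\qquad
\dg B\leq\dg A\iff B\subseteq^*A.
\]

A \define{sequence} is a set $S=\{x\}\cup\{s_n:n\in\omega\}$ whose \define{terms} $s_n$ are distinct, differ from $x$, and converge to $x=\lim S$. A \define{subsequence} of $S$ is a sequence contained in $S$.

\begin{lemma}\label{lem:sequences}
\leavevmode
\begin{enumerate}
\item[(a)] Let $S$ be a sequence with limit $x$. Then $\dg S\leq[E]$ if and only if $S\setminus[x]_E$ is finite, and $\dg S$ is disjoint from $[E]$ if and only if $S\cap[x]_E$ is finite. The nonzero degrees below $\dg S$ are the degrees of its subsequences.
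\item[(b)] If $a\nleq b$, then there is a sequence $S$ with $\dg S\leq a$ and $\dg S\wedge b=\zero$. In particular, a degree is determined by the sequences below it.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $S'=\{x\}$, we have $\dg S\wedge[E]=\dg{S\cap[x]_E}$, which gives (a). For (b), let $a=[E]$ and $b=[F]$. Choose $x\in([x]_E\setminus[x]_F)'$ and take a sequence with limit $x$ and terms in $[x]_E\setminus[x]_F$.
\end{proof}

We shall recognise closed degrees by a local test.

\begin{lemma}\label{lem:local}
Suppose that every $x$ has a neighbourhood $V$ such that $[y]_E=_y[x]_E$ for all $y\in V$. Then $[E]$ is closed.
\end{lemma}

\begin{proof}
Choose a clopen partition $(V_i)$ and points $x_i$ such that $[y]_E=_y[x_i]_E$ for all $y\in V_i$. Put $A:=\bigcup_i(V_i\cap[x_i]_E)$. Then $[y]_E=_yA$ for every $y$. If $y\in V_i\cap A'$, then $[x_i]_E$ accumulates at $y$, so it meets $[y]_E$, and therefore $y\in A$. Thus $A$ is closed and $[E]=\dg A$.
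\end{proof}

Two degrees are \define{complementary} if they are disjoint and no nonzero degree is disjoint from both. By Lemma~\ref{lem:sequences}, $[E]$ and $[F]$ are complementary exactly when $[x]_F=_xX\setminus[x]_E$ for all $x$. A degree is \define{central} if it belongs to a complementary pair.

\begin{lemma}\label{lem:central}
Every central degree is closed. For a closed set $U$, the degree $\dg U$ is central if and only if the boundary $\partial U$ is sparse.
\end{lemma}

\begin{proof}
Let $[E]$ and $[F]$ be complementary, and fix $x$. Take an open $V\ni x$ such that $[x]_E$ and $[x]_F$ partition $V\setminus\{x\}$. If $y\in V$ is not $E$-equivalent to $x$, then it is $F$-equivalent to $x$, and
\[
[y]_E=_yX\setminus[y]_F=X\setminus[x]_F=_y[x]_E.
\]
So $[E]$ is closed by Lemma~\ref{lem:local}.

It follows that $\dg U$ is central if and only if $X\setminus U=^*B$ for some closed $B$. This holds exactly when $\cl{X\setminus U}=^*X\setminus U$, that is, when $\partial U$ is sparse.
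\end{proof}

\begin{proposition}\label{prop:closed}
A degree is closed if and only if it is the greatest lower bound of the central degrees above it.
\end{proposition}

\begin{proof}
Let $A$ be closed and $b\nleq\dg A$. By Lemma~\ref{lem:sequences}, there is a sequence $S$ with $\dg S\leq b$ whose terms $s_n$ lie outside $A$. Choose clopen sets $V_n\ni s_n$ that miss $A$ and have diameter below $2^{-n}$. Then $U:=X\setminus\bigcup_nV_n$ is closed and $\partial U\subseteq\{\lim S\}$. So $\dg U$ is a central degree above $\dg A$ but not above $b$.

Conversely, suppose that $[E]$ is the greatest lower bound of the central degrees above it. Fix $x$, and put
\[
B:=\{y:y\in([y]_E)'\}\cup([x]_E)'.
\]
Let $U$ be closed with $[E]\leq\dg U$. The first set in the union is contained in $U'\subseteq U$. Also $(V\setminus\{x\})\cap[x]_E\subseteq U$ for some open $V\ni x$, so $V\cap([x]_E)'\subseteq U$. Thus $B\subseteq_xU$.

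Consequently, every sequence with limit $x$ and terms in $B$ lies below all central degrees above $[E]$, and hence below $[E]$. This shows that $B\subseteq_x[x]_E$. For $y$ close enough to $x$, either $y\in[x]_E$, or $y\notin B$ and then $[y]_E=_y\emptyset=_y[x]_E$. Now apply Lemma~\ref{lem:local}.
\end{proof}

\begin{proposition}\label{prop:derivative}
The map $\dg A\mapsto\dg{A'}$, for closed $A$, is definable in $\HH(X)$.
\end{proposition}

\begin{proof}
Work in the lattice of closed subsets of $A$ modulo $=^*$, which is definable from $\dg A$ by Proposition~\ref{prop:closed}. Call $B$ \emph{free} if every element below $B$ has a lattice complement. We claim that $B$ is free if and only if $B\cap A'$ is sparse.

If $B\cap A'$ is sparse and $C\subseteq B$ is closed, then $(A\setminus C)\cup A'$ is a closed complement of $C$. Otherwise, $B\cap A'$ contains a sequence $S$. Whenever $C$ is closed and $S\cup C=^*A$, we have $A'\subseteq\{\lim S\}\cup C$. Then $C$ contains all terms of $S$, so $S$ has no complement.

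Thus $A'$ bounds no nonzero free element. On the other hand, a closed $B\subseteq A$ with $B\not\subseteq^*A'$ contains a sequence with terms outside $A'$, and this sequence is free. So $A'$ is the greatest element that bounds no nonzero free element.
\end{proof}

\section{Automorphisms of the tolerant learning hierarchy}\label{sec:aut}

Throughout this section, $X$ and $Y$ are spaces and $\Phi\colon\HH(X)\to\HH(Y)$ denotes an order isomorphism. For closed $A\subseteq X$, Proposition~\ref{prop:closed} lets us choose a closed set $\Phi(A)\subseteq Y$ with $\Phi(\dg A)=\dg{\Phi(A)}$. Up to $=^*$, this operation preserves finite unions and intersections, and Proposition~\ref{prop:derivative} gives
\begin{equation}\label{eq:derivative}
\Phi(A')=^*\Phi(A)'.
\end{equation}
In particular, $\Phi(X')=^*Y'$. We first describe the isomorphisms that come from maps on points. We then construct such a map for $\Phi$, on $X'$ in ZFC and on $X\setminus X'$ under $\Triv$.

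\subsection{Almost homeomorphisms}

\begin{definition}
An \define{almost homeomorphism} from $X$ to $Y$ is a homeomorphism $h\colon X\setminus D_X\to Y\setminus D_Y$, where $D_X$ and $D_Y$ are sparse, such that a set $A\subseteq\dom h$ is sparse in $X$ if and only if $h[A]$ is sparse in $Y$.

A partial function $g$ from $X$ to $Y$ \define{represents} $\Phi$ if $\Phi(\cl A)=^*\cl{g[A]}$ for all $A\subseteq\dom g$. We call $\Phi$ \define{spatial} if it is represented by an almost homeomorphism.
\end{definition}

\begin{remark}\upshape
For $X=Y=\CE$ this agrees with the description in the introduction. By Theorem~\ref{thm:CRS}, the exactly learnable families are the discrete subspaces. A family $A$ is sparse exactly when $A\cup\{x\}$ is discrete for every $x$. Moreover, $x\in A'$ exactly when $B\cup\{x\}$ fails to be discrete for some discrete $B\subseteq A$. So a bijection between families is a homeomorphism if and only if it preserves exact learnability in both directions.
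\end{remark}

\begin{proposition}\label{prop:induce}
Every almost homeomorphism $h$ from $X$ to $Y$ represents exactly one isomorphism $\widehat h\colon\HH(X)\to\HH(Y)$.
\end{proposition}

\begin{proof}
If $h$ is empty, both posets have one element. Otherwise, by deleting one pair from $h$, we may assume that $D_X$ and $D_Y$ are nonempty.

Call a relation on $X$ \emph{adapted} if $D_X$ lies in one of its classes, and likewise for $Y$. Every degree contains an adapted relation. Indeed, given $E$, take a clopen partition separating the points of $D_X$, cut the classes of $E$ along it, and then merge the classes that meet $D_X$. Neither step changes the relation on any piece.

Collapsing $D_X$ and $D_Y$ to single points, we see that $h$ gives a bijection $E\mapsto E^h$ between the adapted relations on $X$ and those on $Y$. Suppose that $E\nleq F$, where both are adapted. Take $x$ and distinct points $s_n\to x$ in $([x]_E\setminus[x]_F)\setminus D_X$. The set of points $h(s_n)$ is not sparse, so after thinning we have $h(s_n)\to y$ for some $y\in Y$. By the continuity of $h$ and $h^{-1}$, either $y=h(x)$, or $x\in D_X$ and $y\in D_Y$. In both cases $h(s_n)\in[y]_{E^h}\setminus[y]_{F^h}$, so $E^h\nleq F^h$. By symmetry, $\widehat h([E]):=[E^h]$ is a well-defined isomorphism.

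For $A\subseteq\dom h$, this isomorphism sends $\dg{\cl A\cup D_X}$ to $\dg{\cl{h[A]}\cup D_Y}$, so $h$ represents it. Finally, any two isomorphisms represented by $h$ agree on sequences, and are therefore equal by Lemma~\ref{lem:sequences}(b).
\end{proof}

\begin{lemma}\label{lem:unique}
If $g_0$ and $g_1$ both represent $\Phi$, then the set of $x\in\dom g_0\cap\dom g_1$ with $g_0(x)\neq g_1(x)$ is sparse.
\end{lemma}

\begin{proof}
Otherwise this set contains distinct points $x_n$ that converge in $X$. For every infinite $M\subseteq\omega$, the closures of $\{g_0(x_n):n\in M\}$ and $\{g_1(x_n):n\in M\}$ are equal modulo $=^*$ and are not sparse. In particular, both maps $n\mapsto g_i(x_n)$ are finite-to-one. We can therefore choose $M$ so that both converge along $M$ and all the points $g_i(x_n)$, for $i<2$ and $n\in M$, are distinct. The two closures then have at most two points in common, a contradiction.
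\end{proof}

Let $\AH(X)$ be the group of almost homeomorphisms from $X$ to itself, where two maps are identified if they agree outside a sparse set. By the last two results, $h\mapsto\widehat h$ embeds $\AH(X)$ in $\Aut(\HH(X))$.

\subsection{For infinite targets every automorphism is spatial}

Define $R\subseteq X\times Y$ by
\[
x\mathrel{R}y\iff\Phi(\dg S)=\dg T\text{ for some sequences $S,T$ with limits $x,y$}.
\]
By Lemma~\ref{lem:sequences}, every sequence in $X$ has a subsequence whose degree is sent to the degree of a sequence, and the same holds for $\Phi^{-1}$. Thus $R$ has domain $X'$ and range $Y'$. It need not be a function, but it is close to one.

\begin{lemma}\label{lem:R}
The relations $R$ and $R^{-1}$ send sparse sets to sparse sets. Moreover, there is a partial injection $r\subseteq R$ representing $\Phi$ such that $\dom r=^*X'$, $\ran r=^*Y'$, and
\[
R[\{x\}]=\{r(x)\},\qquad R^{-1}[\{r(x)\}]=\{x\}\qquad\text{for all }x\in\dom r.
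\]
\end{lemma}

\begin{proof}
We first show that every $P\subseteq R$ satisfies
\begin{equation}\label{eq:P}
\Phi(\cl{\dom P})=^*\cl{\ran P}.
\end{equation}
List $P$ as $(x_n,y_n)_n$, and choose witnessing sequences $S_n,T_n$. Discarding finitely many terms, we may assume that $S_n$ has diameter below $2^{-n}$. Then $A:=\cl{\bigcup_nS_n}$ satisfies $A'=\cl{\dom P}$. Since $T_n\subseteq^*\Phi(A)$, every $y_n$ lies in the closed set $\Phi(A)'$. By \eqref{eq:derivative},
\[
\cl{\ran P}\subseteq\Phi(A)'=^*\Phi(\cl{\dom P}).
\]
The same argument for $\Phi^{-1}$ gives the reverse inclusion modulo sparse sets.

By \eqref{eq:P}, $\dom P$ is sparse if and only if $\ran P$ is, which proves the first assertion. Also by \eqref{eq:P}, every function contained in $R$ represents $\Phi$. Lemma~\ref{lem:unique} now shows that the set $Z_X$ of points with at least two $R$-images is sparse. So is the set $Z_Y$ of points with at least two $R$-preimages. Let $r$ be the restriction of $R$ to $X'\setminus(Z_X\cup R^{-1}[Z_Y])$. Its range is $Y'\setminus(Z_Y\cup R[Z_X])$, and it has the required properties.
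\end{proof}

Write $I:=X\setminus X'$ and $J:=Y\setminus Y'$ for the sets of isolated points.

\begin{lemma}\label{lem:assemble}
Suppose that $\Phi$ is represented by a partial injection $f$ from $I$ to $J$ with $\dom f=^*I$ and $\ran f=^*J$. Then $\Phi$ is spatial.
\end{lemma}

\begin{proof}
The map $h:=r\cup f$ is a bijection between complements of sparse sets. It represents $\Phi$, because $\Phi$ preserves finite unions. Hence $h^{-1}$ represents $\Phi^{-1}$, and both maps preserve sparseness.

Suppose that distinct points $s_n\in\dom h$ converge to $x\in\dom h$. Then $x\in\dom r$. Every infinite set of the points $h(s_n)$ is non-sparse, so it contains the terms of a sequence $T$. Since $h$ represents $\Phi$, we have $x\mathrel{R}\lim T$, and so $\lim T=h(x)$. Therefore $h(s_n)\to h(x)$. Thus $h$ is continuous, and by symmetry so is $h^{-1}$.
\end{proof}

\begin{theorem}\label{thm:crowded}
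If $X$ and $Y$ have no isolated points, then every isomorphism $\HH(X)\to\HH(Y)$ is spatial. In particular, $\Aut(\TLH^\infty)\cong\AH(\mathbb Q)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:assemble} with $f=\emptyset$, and recall that $\CE'$ is homeomorphic to $\mathbb Q$.
\end{proof}

By \eqref{eq:derivative}, every automorphism of $\TLH$ fixes $\dg{\CE'}$. It therefore restricts to the interval $[\zero,\dg{\CE'}]\cong\TLH^\infty$.

\begin{proposition}\label{prop:split}
The restriction homomorphism $\Aut(\TLH)\to\Aut(\TLH^\infty)$ is a split surjection.
\end{proposition}

\begin{proof}
Call a partial injection $g$ on $\CE$ \emph{close} if $g[A]'=A'$ for all $A\subseteq\dom g$. Equivalently, distinct points $x_n\in\dom g$ converge to $x$ if and only if the points $g(x_n)$ do. We construct a close bijection $p\colon\CE'\to\CE\setminus\CE'$. The Schr\"oder--Bernstein construction uses one injection on part of the domain and the inverse of the other on the rest. So it suffices to find close injections in both directions.

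In one direction, send the $n$th infinite set to a new finite set at distance below $2^{-n}$. In the other, given a nonempty finite set $u$, take the largest $k\leq\max u$ for which
\[
w(u,k):=\bigcap\{W_i:i<k,\ u\subseteq W_i\}
\]
is infinite, where the empty intersection is $\omega$. Let $q(u)$ be an infinite c.e.\ subset of $w(u,k)$ having $u$ as an initial segment. There are infinitely many choices, so we can make $q$ injective.

If distinct finite sets $u_n$ converge to $W_e$, then for large $n$ we have $\max u_n>e$ and $w(u_n,e+1)=W_e$. Hence $u_n\subseteq q(u_n)\subseteq W_e$, and $q(u_n)\to W_e$. Conversely, if $q(u_n)\to x$, then $u_n\to x$, because $u_n$ is an initial segment of $q(u_n)$ and $\max u_n\to\infty$. So $q$ is close, and $p$ exists.

If $h$ is an almost homeomorphism of $\CE'$, then the closeness of $p$ makes $h\cup php^{-1}$ an almost homeomorphism of $\CE$. This defines a homomorphism $\AH(\CE')\to\AH(\CE)$, which by Theorem~\ref{thm:crowded} gives a section of the restriction map.
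\end{proof}

\subsection{Lifting an isomorphism on the isolated points}

The closed sets containing $X'$ are the sets $A\cup X'$ with $A\subseteq I$. Since $\Phi(X')=^*Y'$, the map
\[
\varphi(A):=\Phi(A\cup X')\cap J
\]
induces an isomorphism from $\Pow(I)$ to $\Pow(J)$ modulo sparse sets. We write $\varphi^{-1}$ for the corresponding map obtained from $\Phi^{-1}$. Up to $=^*$, the closure $\cl A$ is the least closed $C$ with $A\cup X'\subseteq^*C\cup X'$. Therefore
\begin{equation}\label{eq:phi}
\Phi(\cl A)=^*\cl{\varphi(A)}\qquad(A\subseteq I).
\end{equation}

Call $A\subseteq I$ \define{tame} if there is a partial injection $f$ from $A$ to $J$ such that $\varphi(C)=^*f[C]$ for all $C\subseteq A$. Tameness passes to subsets and is unaffected by sparse changes. Removing a sparse set from the range of a witness $f$ leaves a witness. Our aim is to prove, under $\Triv$, that $I$ is tame. The first step is a patching lemma, in which infinitely many sparse errors must be kept from accumulating.

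\begin{lemma}\label{lem:patch}
The union $A$ of a locally finite family $(A_n)$ of pairwise disjoint tame sets is tame.
\end{lemma}

\begin{proof}
Choose witnesses $f_n$ with ranges $B_n=^*\varphi(A_n)$. Removing a sparse set from each range, we may assume that the $B_n$ are pairwise disjoint subsets of $\varphi(A)$. By local finiteness, every non-sparse subset of $A$ has non-sparse intersection with some $A_n$. Applying $\varphi$, we obtain:
\begin{itemize}
\item[($\dagger$)] every non-sparse subset of $\varphi(A)$ has non-sparse intersection with some $B_n$.
\end{itemize}
It follows that $(B_n)$ is locally finite. Otherwise we could choose a convergent sequence of points from distinct sets $B_n$, contradicting ($\dagger$). It also follows that $\varphi(A)=^*\bigcup_nB_n$.

Let $f:=\bigcup_nf_n$, which is injective, and let $C\subseteq A$. For every $n$,
\[
\varphi(C)\cap B_n=^*\varphi(C\cap A_n)=^*f[C]\cap B_n.
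\]
Since $(B_n)$ is locally finite and $\varphi(C)\subseteq^*\bigcup_nB_n$, we conclude that $\varphi(C)=^*f[C]$.
\end{proof}

The hypothesis $\Triv$ yields an injection that is correct at a single point. The next lemma shows that such an injection is correct on a whole neighbourhood.

\begin{lemma}\label{lem:spread}
Assume $\Triv$. Let $A\subseteq I$, $x\in A'$, and $y\in Y$, and suppose that
\begin{equation}\label{eq:xy}
x\in C'\iff y\in\varphi(C)'\qquad\text{for all }C\subseteq A.
\end{equation}
Then $A\cap V$ is tame for some neighbourhood $V$ of $x$.
\end{lemma}

\begin{proof}
The subsets of $A$ that do not accumulate at $x$ form a countably generated ideal, as do the subsets of $\varphi(A)$ that do not accumulate at $y$. By \eqref{eq:xy}, $\varphi$ induces an isomorphism between the two quotients. Lemma~\ref{lem:triv} gives a partial injection $f$ from $A$ to $\varphi(A)$ with $\varphi(C)=_yf[C]$ for all $C\subseteq A$. Define closed subsets of $Y$ by
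\[
\Delta(C):=(\varphi(C)\mathbin{\triangle}f[C])',\qquad\Gamma(C):=(\varphi(C)\cup f[C])'.
\]
Then $y\notin\Delta(C)$ and $\Delta(C)\subseteq\Gamma(C)$, and $\Gamma$ preserves finite unions. We need three further facts.
\begin{enumerate}
\item[(i)] The sets $\Delta(C_1)$ and $\Delta(C_2)$ agree outside $\Gamma(C_1\mathbin{\triangle}C_2)$.
\item[(ii)] If $x\notin C'$, then $y\notin\Gamma(C)$.
\item[(iii)] For each clopen $O\ni y$, there is a neighbourhood $V$ of $x$ with $\Gamma(A\cap V)\subseteq O$.
\end{enumerate}
Fact (i) holds because $\varphi$ and $f$ preserve symmetric differences up to $=^*$, and (ii) follows from \eqref{eq:xy}. For (iii), neither $A\cap\varphi^{-1}(J\setminus O)$ nor $f^{-1}[J\setminus O]$ accumulates at $x$, again by \eqref{eq:xy}. Since $x\notin I$, we can choose $V$ to miss both sets.

Suppose that the conclusion fails. Then every neighbourhood of $x$ contains a set $C\subseteq A$ with $\Delta(C)\neq\emptyset$. We construct neighbourhoods $X=V_0\supseteq V_1\supseteq\cdots$ of $x$, sets $C_n\subseteq(A\cap V_n)\setminus V_{n+1}$, and points $z_n\in\Delta(C_n)$ within $2^{-n}$ of $y$, such that
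\begin{equation}\label{eq:zn}
z_n\notin\Gamma(C_0\cup\dots\cup C_{n-1})\cup\Gamma(A\cap V_{n+1}).
\end{equation}
At step $n$, the earlier sets $C_i$ miss $V_n$. By (ii), there is a clopen $O\ni y$ of diameter below $2^{-n}$ that misses $\Gamma(C_0\cup\dots\cup C_{n-1})$. By (iii), there is $C\subseteq A\cap V_n$ with $\emptyset\neq\Delta(C)\subseteq O$. Choose $z_n\in\Delta(C)$. Since $z_n\neq y$, another use of (iii) gives $V_{n+1}\subseteq V_n$ with $z_n\notin\Gamma(A\cap V_{n+1})$. Put $C_n:=C\setminus V_{n+1}$. Then $z_n\in\Delta(C_n)$ by (i).

Let $C_\infty:=\bigcup_nC_n$. By (i) and \eqref{eq:zn}, every $z_n$ lies in $\Delta(C_\infty)$. This set is closed and $z_n\to y$, so $y\in\Delta(C_\infty)$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:lifting}
Assume $\Triv$. Then every isomorphism $\Phi\colon\HH(X)\to\HH(Y)$ is spatial.
\end{proposition}

\begin{proof}
Fix $x\in X$. We show that $x$ has a neighbourhood whose intersection with $I$ is tame. By Lemma~\ref{lem:R}, the sets $R_x:=R[\{x\}]$ and $R^{-1}[R_x]$ are sparse. Choose a clopen partition $(Q_n)_{n\in\omega}$ of $Y$, allowing empty pieces, with at most one point of $R_x$ in each piece. Put $A_n:=\varphi^{-1}(J\cap Q_n)$.

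There are a clopen $V\ni x$ and $k\in\omega$ such that $I\cap V\subseteq^*A_0\cup\dots\cup A_k$. Otherwise we could choose distinct points $s_k\to x$ with $s_k\in I\setminus(A_0\cup\dots\cup A_k)$. Then $\varphi(\{s_k:k\in\omega\})$ would be a non-sparse set whose intersection with each $Q_n$ is sparse, which is impossible. Shrink $V$ so that $V\cap R^{-1}[R_x]\subseteq\{x\}$.

We claim that every $C\subseteq I\cap V$ satisfies
\[
x\in C'\iff\varphi(C)'\cap R_x\neq\emptyset.
\]
If $x\in C'$, then $\cl C$ contains a sequence $S$ with limit $x$ such that $\Phi(\dg S)=\dg T$ for some sequence $T$. By \eqref{eq:phi}, $\lim T\in\varphi(C)'\cap R_x$. Conversely, let $y\in\varphi(C)'\cap R_x$. The same argument for $\Phi^{-1}$ gives $x_1\in C'$ with $x_1\mathrel{R}y$. Then $x_1\in V\cap R^{-1}[R_x]$, so $x_1=x$.

Now let $n\leq k$ and $A:=A_n\cap V$. If $x\notin A'$, then some neighbourhood of $x$ meets $A$ in a finite set, which is tame. Suppose that $x\in A'$. Every $C\subseteq A$ satisfies $\varphi(C)'\subseteq Q_n$. So the claim shows that $Q_n\cap R_x$ consists of a single point $y$, and that \eqref{eq:xy} holds. By Lemma~\ref{lem:spread}, some neighbourhood of $x$ again meets $A$ in a tame set. Intersect $V$ with these finitely many neighbourhoods, make the resulting tame sets disjoint, and apply Lemma~\ref{lem:patch}. This gives the required neighbourhood of $x$.

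Hence $X$ has a clopen partition each of whose pieces meets $I$ in a tame set. By Lemma~\ref{lem:patch}, $I$ is tame. Any witness $f$ has $\dom f=^*I$ and $\ran f=^*J$, and it represents $\Phi$ by \eqref{eq:phi}. Lemma~\ref{lem:assemble} completes the proof.
\end{proof}

\subsection{The automorphism problem is independent of ZFC}

It remains to show that the hypothesis $\Triv$ is necessary.

\begin{proposition}\label{prop:factor}
The algebra $\BB$ is a direct factor of the poset $\TLH$. This gives an embedding of $\Aut(\BB)$ in $\Aut(\TLH)$ under which no nontrivial automorphism of $\BB$ has a spatial image.
\end{proposition}

\begin{proof}
Let $z_{m,n}:=\{0,\dots,m\}\cup\{m+n+2\}$ and $Z:=\{z_{m,n}:m,n\in\omega\}$. If an infinite c.e.\ set $x$ omits $k$, then every member of $Z$ contained in $x$ has at most $k+1$ elements, so $x\notin Z'$. A set $C\subseteq Z$ accumulates at the point $\omega$ if and only if it contains sets $z_{m,n}$ with arbitrarily large $m$. Thus $Z'=\{\omega\}$, and we may identify $\BB$ with $\Pow(Z)$ modulo sparse sets.

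The points of $Z$ are isolated, and $Z=_x\emptyset$ for all $x\neq\omega$. Hence
\[
[E]\longmapsto\bigl(Z\cap[\omega]_E,\ [E\restriction(\CE\setminus Z)]\bigr)
\]
is an order embedding of $\HH(\CE)$ in $\BB\times\HH(\CE\setminus Z)$. It is onto, since a relation on $\CE\setminus Z$ can be extended by adding any chosen subset of $Z$ to the class of $\omega$.

Send $\psi\in\Aut(\BB)$ to $\psi\times\mathrm{id}$, and suppose that this equals $\widehat h$. For $C\subseteq Z$, let $\psi(C)\subseteq Z$ be a representative of the image of $C$. The degree $\dg{\cl C}$ corresponds to $(C,\zero)$, so $\cl{h[C]}=^*\psi(C)$. It follows that $h[C]'\subseteq\{\omega\}$, and hence that $h[C]\cap Z=^*\psi(C)$. So $h\cap(Z\times Z)$ induces $\psi$, and $\psi$ is trivial.
\end{proof}

We can now collect the results of this section.

\begin{theorem}\label{thm:main}
The following are equivalent:
\begin{enumerate}
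\item[(i)] every automorphism of $\Pow(\omega^2)/(\Fin\times\emptyset)$ is trivial;
\item[(ii)] for all $\K,\LL\subseteq\CE$, every isomorphism $\TLH(\K)\to\TLH(\LL)$ is spatial;
\item[(iii)] every automorphism of $\TLH$ is spatial.
\end{enumerate}
Under OCA these statements hold, and $\Aut(\TLH)\cong\AH(\CE)$ has cardinality $2^{\aleph_0}$. Under CH they fail, and $\Aut(\TLH)$ has cardinality $2^{2^{\aleph_0}}$. In particular, if ZFC is consistent, then they are independent of ZFC.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:translation} and~\ref{prop:lifting} give (i)$\Rightarrow$(ii), and (iii) is a special case of (ii). Proposition~\ref{prop:factor} gives (iii)$\Rightarrow$(i).

The part of $\BB$ below $\omega\times\{0\}$ is a copy of $\Pow(\omega)/\Fin$, so $\Aut(\Pow(\omega)/\Fin)$ embeds in $\Aut(\TLH)$. Permutations of $\omega$ therefore yield at least $2^{\aleph_0}$ automorphisms of $\TLH$. On the other hand, $\CE$ is countable, so there are at most $2^{\aleph_0}$ spatial automorphisms and at most $2^{2^{\aleph_0}}$ automorphisms in all. The remaining assertions follow from Theorem~\ref{thm:quoted}.
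\end{proof}

\section{Definable degrees}\label{sec:definable}

We next ask which tolerance relations can be recognised from their position in the hierarchy. The bottom and top of $\TLH$ are the degrees of equality $=^{\ce}$ and of the one-class relation $\Id_1$. The benchmark relation $E^{\ce}_{\max}$ of \cite{CRS} identifies two nonempty sets when both are infinite or they have the same maximum. Since finite sets are isolated, its degree is $\dg{\CE'}$. The results of this section hold in ZFC.

\begin{theorem}\label{thm:definable}
For $a\in\TLH$, the following are equivalent:
\begin{enumerate}
\item[(i)] $a$ is first-order definable without parameters;
\item[(ii)] $a$ is fixed by every spatial automorphism;
\item[(iii)] $a$ is the degree of $=^{\ce}$, of $E^{\ce}_{\max}$, or of $\Id_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). By Proposition~\ref{prop:derivative}, (iii) implies (i).

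Assume (ii). Say that a sequence has \emph{finite type} if all its terms are finite sets, and \emph{infinite type} if all are infinite. Suppose that sequences $S,T$ of the same type satisfy $\dg S\leq a$ and $\dg T\wedge a=\zero$. Then $S\cap T$ is finite. We may therefore assume that their terms $s_n,t_n$ are all distinct and lie outside $D:=\{\lim S,\lim T\}$. Choose pairwise disjoint basic neighbourhoods $U_n$ of $s_n$ and $V_n$ of $t_n$ that miss $D$ and whose diameters tend to $0$.

We can arrange that there are homeomorphisms $U_n\to V_n$ sending $s_n$ to $t_n$. For finite type, take singletons. For infinite type, use neighbourhoods $N(u,s_n)$ and $N(v,t_n)$ with $u,v\neq\emptyset$. A computable bijection $g\colon s_n\setminus u\to t_n\setminus v$ then gives the homeomorphism $x\mapsto v\cup g[x\setminus u]$.

Let $h$ exchange $U_n$ and $V_n$ by these maps, and fix the other points of $\CE\setminus D$. The neighbourhoods form a locally finite family in $\CE\setminus D$, so $h$ is a homeomorphism. A subset of their union is sparse in $\CE$ if and only if it meets only finitely many of them, each in a sparse set. Hence $h$ is an almost homeomorphism. But $\widehat h(\dg S)=\dg T$, contradicting (ii).

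By Lemma~\ref{lem:sequences}, for each type, $a$ either bounds all sequences of that type or is disjoint from all of them. Every sequence has a subsequence of one of the two types. So $a$ is $\zero$, $\one$, $\dg{\CE'}$, or complementary to $\dg{\CE'}$. Lemma~\ref{lem:central} excludes the last case, because $\partial\CE'=\CE'$ is not sparse.
\end{proof}

In particular, the degree of learning with finitely many anomalies is not definable, since it lies strictly between the degrees of $=^{\ce}$ and $E^{\ce}_{\max}$ \cite[Section 5]{CRS}. The analogue of the Slaman--Woodin theorem fails as well.

\begin{proposition}
Every countable subset of $\TLH$ is fixed pointwise by an automorphism other than the identity. Hence $\TLH$ is not bi-interpretable with second-order arithmetic, even with parameters.
\end{proposition}

\begin{proof}
Given relations $E_k$ for $k\in\omega$, diagonalise to obtain an infinite set $M\subseteq\{z_{m,0}:m\in\omega\}$ such that, for each $k$, either $M\cap[\omega]_{E_k}$ or $M\setminus[\omega]_{E_k}$ is finite. Extend a fixed-point-free permutation of $M$ by the identity. The result is a homeomorphism $h$ of $\CE$, and $\widehat h$ fixes every $[E_k]$. By Lemma~\ref{lem:unique}, $\widehat h$ is not the identity. Since second-order arithmetic is rigid, an automorphism fixing the parameters of a bi-interpretation would have to be the identity.
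\end{proof}

\section{The first-order theory}\label{sec:theory}

Despite its many symmetries, $\TLH$ has a complicated theory. We prove this by a Boolean-valued interpretation, a method that originates in the work of Shelah \cite{ShelahMon} and of Gurevich and Shelah \cite{GS} on monadic theories. In our interpretation, numbers are coded by the dense classes of a tolerance relation.

Throughout this section $X:=\CE'$, so that $\HH(X)$ is a definable initial segment of $\TLH$. Let $\PP$ be the poset of nonempty clopen subsets of $X$. It is atomless and has a countable dense subset, so it is equivalent to Cohen forcing. By Lemma~\ref{lem:central}, the map $V\mapsto\dg V$ embeds $\PP$ densely in the nonzero central degrees.

A \define{summand} of $b$ is a central element of the interval $[\zero,b]$. For a nonzero central degree $u$, let $\Sol(b,u)$ be the following first-order condition:
\begin{quote}
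for every nonzero central $v\leq u$, we have $b\wedge v\neq\zero$, and each nonzero summand of $b\wedge v$ lies above $b\wedge w$ for some nonzero central $w\leq v$.
\end{quote}
It depends only on $u$ and $b\wedge u$, and it remains true when $u$ decreases.

\begin{lemma}\label{lem:solid}
Let $V\in\PP$.
\begin{enumerate}
\item[(a)] If $D$ is a dense subset of $V$, then $\Sol(\dg D,\dg V)$.
\item[(b)] If $\Sol(b,\dg V)$, then $b\wedge\dg W=\dg D$ for some $W\subseteq V$ in $\PP$ and some dense subset $D$ of $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $v=\dg U$, where $U\subseteq V$ is closed and non-sparse, and $\partial U$ is sparse. The interior of $U$ is nonempty, and its intersection with $D$ has no isolated points. So $\dg D\wedge v=\dg{D\cap U}\neq\zero$. Apply Lemma~\ref{lem:central} to the space $D\cap U$. It shows that any nonzero summand is $\dg C$, where $C$ is non-sparse and has sparse boundary in that space. Some point of $C$ lies outside both this boundary and $\partial U$. A small clopen neighbourhood $W$ of this point satisfies $W\subseteq U$ and $D\cap W\subseteq C$, so $w=\dg W$ is as required.

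For (b), write $b\wedge\dg V=[E]$. This degree is nonzero, so some $E$-class $C$ has $\dg C\neq\zero$. The degree $\dg C$ is a summand of $[E]$: a complementary degree is obtained from $E$ by breaking $C$ into singletons. Hence $b\wedge\dg W\leq\dg C\leq b$ for some $W\subseteq V$ in $\PP$, and so $b\wedge\dg W=\dg{C\cap W}$. The set $C\cap W$ is dense in $W$, because $b$ is disjoint from no nonzero central degree below $\dg W$.
\end{proof}

Let $G\subseteq\PP$ be generic. In the extension, preorder the ground-model degrees by
\[
a\leq_Gb\iff a\wedge\dg V\leq b\text{ for some }V\in G.
\]
Call $b$ \define{solid} if $\Sol(b,\dg V)$ holds in the ground model for some $V\in G$. Let $\mathcal M$ be the quotient poset with this unary predicate. Call a ground-model set $D\subseteq X$ \define{large} if $D\cap V$ is dense in $V$ for some $V\in G$. By Lemma~\ref{lem:solid} and genericity, the solid elements of $\mathcal M$ are those represented by $\dg D$ with $D$ large.

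\begin{lemma}\label{lem:interpret}
For a ground-model equivalence relation $E$ on $X$, let $N_E$ be the set of its large classes. Uniformly in the parameter $[E]$, the structure $\mathcal M$ interprets $N_E$ together with all symmetric transitive relations on $N_E$ that exist in the extension.
\end{lemma}

\begin{proof}
For large $D$ and any ground-model equivalence relation $F$, we have
\begin{equation}\label{eq:large}
\dg D\leq_G[F]\iff D\cap V\text{ lies in one $F$-class for some }V\in G.
\end{equation}
The implication from right to left is clear. For the converse, take $V_0\in G$ in which $D$ is dense and such that $\dg{D\cap V_0}\leq[F]$. Each point of $D\cap V_0$ has a neighbourhood on which $D$ lies in one $F$-class. So the required conditions $V$ are dense below $V_0$.

By \eqref{eq:large}, each solid element below $[E]$ lies below $\dg C$ for some $C\in N_E$, and distinct members of $N_E$ give incomparable elements. Thus $N_E$ corresponds to the set of maximal solid elements below $[E]$. Given $[F]$, put $C\sim_FD$ if some solid element below $[F]$ lies above both $\dg C$ and $\dg D$. By \eqref{eq:large}, this says that $(C\cup D)\cap V$ lies in one $F$-class for some $V\in G$. So $\sim_F$ is symmetric and transitive on $N_E$.

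Conversely, let $\sim$ be a symmetric transitive relation on $N_E$ in the extension. List the $E$-classes as $(C_j)$ in the ground model. Let $\rho(j)$ be the least $i$ with $C_i\sim C_j$, or $\bot$ if there is none, and fix a name for $\rho$. In the ground model, choose for each $j$ a maximal antichain $\mathcal A_j\subseteq\PP$ of conditions deciding $\rho(j)$. Its members are pairwise disjoint. For $V\in\mathcal A_j$, label the points of $C_j\cap V$ with the value decided by $V$. Label all remaining points $\bot$.

Let $F$ identify two distinct points when they carry the same label and that label is not $\bot$. The filter $G$ meets each $\mathcal A_j$, so $C_j$ has constant label $\rho(j)$ on some member of $G$. Hence, for $C_j,C_k\in N_E$, we have $C_j\sim_FC_k$ if and only if $\rho(j)=\rho(k)\neq\bot$. That is, $\sim_F$ equals $\sim$.
\end{proof}

Let $\Th_2$ be the set of true sentences of second-order arithmetic, and let $\Th_2^{\mathrm{Cohen}}$ be the set of those forced by Cohen forcing.

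\begin{theorem}\label{thm:theory}
We have
\[
\Th_2^{\mathrm{Cohen}}\leq_m\Th(\TLH)\leq_m\Th_2.
\]
In particular, $\Th(\TLH)$ is undecidable. If the axiom of constructibility or projective determinacy holds, then $\Th(\TLH)$ is computably isomorphic to $\Th_2$.
\end{theorem}

\begin{proof}
Tolerance relations are coded by subsets of $\omega^2$, and their order is arithmetical by Proposition~\ref{prop:translation}. This gives the upper bound.

For the lower bound we use a standard coding. Suppose that we can quantify over the symmetric transitive relations on a countable set $N$, and hence over its subsets. A \emph{grid} consists of equivalence relations $R_1,R_2$ on $N$ and a set $P\subseteq N$ with two properties: each $R_1$-class meets each $R_2$-class in exactly one point, and $P$ meets each class of either relation in exactly one point. A grid definably identifies $N$ with $P\times P$, so it lets us quantify over all binary relations on $P$. We can then say that a relation orders $P$ in type $\omega$, and express any sentence of second-order arithmetic about that order. Such a grid and order exist whenever $N$ is infinite.

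Now $N_E$ is infinite when $E$ partitions $X$ into infinitely many dense sets. Given a sentence $\theta$ of second-order arithmetic, let $\theta^*$ say that, for some parameter $[E]$, the set $N_E$ carries a grid and an order of type $\omega$ satisfying $\theta$. By Lemma~\ref{lem:interpret}, $\mathcal M\models\theta^*$ if and only if $\theta$ holds in the extension.

The forcing relation for formulas about $\mathcal M$ is definable in $\HH(X)$, effectively in the formula. To see this, use the nonzero central degrees as conditions. A condition $u$ forces $a\leq_Gb$ when the conditions $v$ with $a\wedge v\leq b$ are dense below $u$. It forces that $b$ is solid when the conditions $v$ with $\Sol(b,v)$ are dense below $u$. Negation and conjunction have their usual clauses. A universal formula is forced when each of its instances by a ground-model degree is forced, since these degrees represent all elements of $\mathcal M$. Thus ``$\one$ forces $\theta^*$'' is a first-order sentence about $\HH(X)$, and hence about $\TLH$. This is the required reduction.

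Under the axiom of constructibility, the ground-model reals are the constructible reals of the extension. They form a $\Sigma^1_2$ set, so $\Th_2\leq_m\Th_2^{\mathrm{Cohen}}$. Under projective determinacy, projective relations have projective uniformisations and projective sets have the Baire property. By a result of Woodin \cite{Woodin} (see also \cite[Theorem 1.3]{MS}), these two properties imply that Cohen forcing preserves the truth of projective statements, so $\Th_2=\Th_2^{\mathrm{Cohen}}$. In either case, padding makes the reductions injective, and Myhill's isomorphism theorem applies.
\end{proof}

\section{Conclusion and open questions}

For infinite targets, the order of tolerance relations by learning power has only the symmetries that come from relabelling the targets. Once finite targets are admitted, the same assertion becomes equivalent to a rigidity statement that ZFC does not decide. This happens although there are only countably many targets and the order is arithmetical. In every model of ZFC, the hierarchy has exactly three definable degrees and an undecidable theory.

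We leave three problems.
\begin{enumerate}
\item Does ZFC prove that $\Th(\TLH)$ is computably isomorphic to true second-order arithmetic?
\item Can $\Pow(\omega^2)/(\Fin\times\emptyset)$ be replaced by $\Pow(\omega)/\Fin$ in Theorem~\ref{thm:main}?
\item What are the automorphisms of the hierarchy defined with computable learners? Our reduction to topology relies on learners being arbitrary functions.
\end{enumerate}

\begin{thebibliography}{ABSM23}

\bibitem[ABSM23]{ABSM}
Uri Andrews, Daniel F. Belin, and Luca San Mauro.
\newblock On the structure of computable reducibility on equivalence relations of natural numbers.
\newblock \emph{Journal of Symbolic Logic} 88(3):1038--1063, 2023.

\bibitem[Ang80]{Angluin}
Dana Angluin.
\newblock Inductive inference of formal languages from positive data.
\newblock \emph{Information and Control} 45(2):117--135, 1980.

\bibitem[BGS16]{BGS}
Alexandru Baltag, Nina Gierasimczuk, and Sonja Smets.
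\newblock On the solvability of inductive problems: a study in epistemic topology.
\newblock In \emph{Proceedings of TARK 2015}, EPTCS, vol.~215, pp.~81--98, 2016.

\bibitem[dBY08]{dBY}
Matthew de Brecht and Akihiro Yamamoto.
\newblock Topological properties of concept spaces.
\newblock In \emph{Algorithmic Learning Theory (ALT 2008)}. Springer, 2008.

\bibitem[CRSM26]{CRS}
Vittorio Cipriani, Martin Ritter, and Luca San Mauro.
\newblock The tolerant learning hierarchy for c.e.\ sets.
\newblock arXiv:2607.06694, 2026.

\bibitem[DFV23]{DFV}
Ben De Bondt, Ilijas Farah, and Alessandro Vignati.
\newblock Trivial isomorphisms between reduced products.
\newblock arXiv:2307.06731, 2023.

\bibitem[Far00]{FarahAQ}
Ilijas Farah.
\newblock Analytic quotients: theory of liftings for quotients over analytic ideals on the integers.
\newblock \emph{Memoirs of the American Mathematical Society} 148(702), 2000.

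\bibitem[Far24]{FarahBiba}
Ilijas Farah.
\newblock Biba's trick, with applications.
\newblock arXiv:2412.09716, 2024.

\bibitem[FM12]{FM}
Ilijas Farah and Paul McKenney.
\newblock Homeomorphisms of \v{C}ech--Stone remainders: the zero-dimensional case.
\newblock arXiv:1211.4765, 2012.

\bibitem[Gol67]{Gold}
E. Mark Gold.
\newblock Language identification in the limit.
\newblock \emph{Information and Control} 10(5):447--474, 1967.

\bibitem[GS84]{GS}
Yuri Gurevich and Saharon Shelah.
\newblock The monadic theory and the ``next world''.
\newblock \emph{Israel Journal of Mathematics} 49:55--68, 1984.

\bibitem[MS21]{MS}
Sandra M\"uller and Philipp Schlicht.
\newblock Uniformization and internal absoluteness.
\newblock arXiv:2108.09688, 2021.

\bibitem[Ope26]{Rigid}
OpenAI.
\newblock Rigidity of the Turing degrees.
\newblock Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[Rud56]{Rudin}
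Walter Rudin.
\newblock Homogeneity problems in the theory of \v{C}ech compactifications.
\newblock \emph{Duke Mathematical Journal} 23:409--419, 1956.

\bibitem[She75]{ShelahMon}
Saharon Shelah.
\newblock The monadic theory of order.
\newblock \emph{Annals of Mathematics} 102(3):379--419, 1975.

\bibitem[She82]{ShelahPF}
Saharon Shelah.
\newblock \emph{Proper Forcing}.
\newblock Lecture Notes in Mathematics, vol.~940. Springer, 1982.

\bibitem[Sie20]{Sier}
Wac{\l}aw Sierpi\'nski.
\newblock Sur une propri\'et\'e topologique des ensembles d\'enombrables denses en soi.
\newblock \emph{Fundamenta Mathematicae} 1:11--16, 1920.

\bibitem[Sim77]{Simpson}
Stephen G. Simpson.
\newblock First-order theory of the degrees of recursive unsolvability.
\newblock \emph{Annals of Mathematics} 105(1):121--139, 1977.

\bibitem[Sku69]{Skula}
Ladislav Skula.
\newblock On a reflective subcategory of the category of all topological spaces.
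\newblock \emph{Transactions of the American Mathematical Society} 142:37--41, 1969.

\bibitem[SW05]{SW}
Theodore A. Slaman and W. Hugh Woodin.
\newblock \emph{Definability in Degree Structures}.
\newblock Manuscript, 2005.

\bibitem[Tod89]{Tod}
Stevo Todor\v{c}evi\'c.
\newblock \emph{Partition Problems in Topology}.
\newblock Contemporary Mathematics, vol.~84. American Mathematical Society, 1989.

\bibitem[Vel93]{Vel}
Boban Veli\v{c}kovi\'c.
\newblock OCA and automorphisms of $\mathcal P(\omega)/\mathrm{fin}$.
\newblock \emph{Topology and its Applications} 49(1):1--13, 1993.

\bibitem[Woo82]{Woodin}
W. Hugh Woodin.
\newblock On the consistency strength of projective uniformization.
\newblock In \emph{Proceedings of the Herbrand Symposium (Logic Colloquium '81)}, pp.~365--384. North-Holland, 1982.

\end{thebibliography}

\end{document}
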